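\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Two Meters Can Defeat Greedy Bad-Data Removal:\\ Limits of Redundancy and a Repair by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
`Detectable' data attacks corrupt a state estimate by making the estimator discard correct measurements. Their graph-cut theory assumes an ideal estimator that discards as few measurements as possible. Control centers instead repeatedly discard the measurement with the largest normalized residual. This paper studies the worst-case resilience of that greedy estimator in the noiseless DC model. First, for every $\lambda$ there is a $\lambda$-edge-connected system of equally weighted meters in which two injections, without jamming, cause an arbitrarily large error. Second, for any measurement matrix, if each injected meter can be cross-checked in $\lambda$ disjoint ways with at most $D$ times its own variance, then an attack without jamming needs more than $\lambda/(10\sqrt D)$ injections. In some systems $4\lambda/\sqrt D+2$ suffice. Third, for flow and phase angle meters, the weakness is repaired by changing only the least-squares weights. If jamming costs no more than injection, weights computed in polynomial time from the graph of received measurements force every successful attack to cost at least $1/320$ as much as the optimal `hidden' attack. A second weighting corrects $\lfloor\lambda/4\rfloor$ injections in every maximal $\lambda$-edge-connected region ($\lambda\ge4$), whatever is injected elsewhere. For even $\lambda$, this number is optimal among weightings that treat duplicate meters alike.
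\end{abstract}

\section{Introduction}
A grid operator relies on redundant measurements to protect the state estimate from false data. The basic security question is how much an adversary must spend to overcome that redundancy.

For `hidden' attacks \cite{hidden}, which leave the residual unchanged, the answer for flow and phase angle meters is a minimum cut in the measurement graph \cite{hendrickx,source}. `Detectable' attacks are cheaper, since they let the estimator discard some of the correct measurements. Kim, Tong and Thomas \cite{frame} give a sufficient condition under which half of a critical set of meters is enough. Deka, Baldick and Vishwanath develop a graph-cut theory of such attacks with secure meters \cite{dekaISGT}, with jamming of insecure meters \cite{dekaSGC}, and with jamming of secure meters \cite{source}. In that theory the adversary must control a majority of the unjammed edges of a cut, so large cuts mean expensive attacks. Reference \cite{source} leaves open how to improve the estimator against these attacks.

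The majority rule describes an \emph{ideal} bad-data remover, which deletes a smallest set of measurements that restores consistency. The standard remover is \emph{greedy}: it deletes the measurement with the largest normalized residual and estimates again \cite{handschin,abur}. It identifies a single bad datum that is neither critical nor in a critical pair. It has long been known that conforming bad data and leverage points can mislead it \cite{abur,mwy}, and other estimators have been proposed for this reason \cite{mili,redux}. The greedy remover is also an instance of orthogonal least squares, so recovery conditions from sparse approximation \cite{tropp,herzet} apply to it. Those are conditions on the residual projector, and large cuts do not imply them. We know of no earlier work that determines how much protection redundancy gives the greedy remover, or whether its weights can be chosen to provide the protection that cuts promise.

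This paper addresses both questions in the noiseless DC model. Its first conclusion is that \textit{\textbf{large cuts alone do not protect the greedy remover.}}
\begin{itemize}
\item In suitable systems of arbitrarily high edge connectivity, two insecure meters make it delete an entire cut of secure meters (Theorem~\ref{thm:two}). The adversary of \cite{source} would have to pay to jam nearly all of them. Deleting the best $t$ meters at a time only raises two to $t+1$.
\item Suppose each injected meter has $\lambda$ disjoint cross-checks, each with at most $D$ times its variance. The worst-case number of injections needed without jamming is then $\Theta(1+\lambda/\sqrt D)$ (Theorem~\ref{thm:law}). The lower bound holds for every measurement matrix, including those with bus injection meters.
\end{itemize}

The second conclusion is that \textit{\textbf{for every system of flow and phase angle meters, reweighting restores the protection of cuts up to an absolute constant.}}
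\begin{itemize}
\item Weights computed from the graph of received measurements make every successful attack cost at least $1/320$ as much as the optimal `hidden' attack (Theorem~\ref{thm:repair}). The same weights serve for all secure sets and all costs permitted in \cite{source}.
\item A second, fixed weighting protects each maximal $\lambda$-edge-connected region against $k\ge1$ injections and $j$ jammed meters inside it when $2k+j\le\lambda/2$ (Theorem~\ref{thm:local}). For even $\lambda\ge4$, no weighting that is equal on duplicate meters can guarantee more than $\lfloor\lambda/4\rfloor$ injections (Theorem~\ref{thm:tight}).
\end{itemize}
Lowering the weights of leverage points is an old idea \cite{mili}. Weights that equalize leverage are due to Forster \cite{forster}, and were used for robust estimation in \cite{hardt} and for spanning trees in \cite{asadpour}. We use them as a building block. The main additional difficulty is that meters on small cuts must have large leverage, and deleting them must not expose the meters on large cuts.

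Section~\ref{sec:model} fixes the model. Section~\ref{sec:attack} constructs attacks, and Section~\ref{sec:law} proves the matching lower bound. Section~\ref{sec:algo} gives the reweighting algorithms. Section~\ref{sec:ieee} exhibits a two-meter attack on the IEEE $14$-bus system, and Section~\ref{sec:conclusion} lists what remains open.

\section{Measurements, Greedy Removal \& Adversarial Tools}
\label{sec:model}
\textbf{Measurement Model:} There are $m$ meters and a state $x\in\mathbb R^n$. Meter $i$ reports $z_i=h_ix+a_i$, where $h_i$ is a row of the measurement matrix $H$ and $a_i$ is the injected error. A set of meters is \emph{observable} if its rows have rank $n$. As in the analyses of \cite{source,frame}, we neglect noise, except in Section~\ref{sec:noise}.

Section~\ref{sec:law} allows any $H$. Elsewhere, meters measure line flows or phase angles. After dividing each flow by its susceptance, every meter reads the difference of two angles, one of which may be the zero angle of a reference node. The meters are then the edges of a connected multigraph $G$, and observable sets are connected spanning subgraphs. Duplicate meters are parallel edges, which we orient alike. The \emph{security index} $\lambda_e$ is the smallest size of a cut containing edge $e$.

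\textbf{State Estimation:} Meter $i$ has a weight $w_i>0$, normally the inverse of its variance. After the above division, a flow meter of variance $\sigma_i^2$ on a line of susceptance $B_i$ has weight $B_i^2/\sigma_i^2$. For a set $A$ of meters, let
\[
J(A)=\min_{y}\sum_{i\in A}w_i(z_i-h_iy)^2 .
\]
For observable $A$, let $r_i$ be the residual of meter $i$ at the minimizer. Its \emph{leverage} is
\[
\ell_i=\max_{c\ne0}\frac{w_i(h_ic)^2}{\sum_{u\in A}w_u(h_uc)^2}.
\]
Leverage cannot decrease when other meters are deleted. A meter with $\ell_i=1$ is \emph{critical} and has $r_i=0$. The \emph{normalized residual} is $\nu_i=|r_i|\sqrt{w_i/(1-\ell_i)}$, with $\nu_i=0$ for critical meters. Two standard least-squares identities are
\begin{equation}\label{eq:basic}
J(A)-J(A\setminus\{i\})=\nu_i^2,\qquad J(A)=\sum_{i\in A}w_ir_ia_i .
\end{equation}

On a graph we regard $w_i$ as a conductance. The normal equations say that the currents $w_ir_i$ form a circulation. The leverage $\ell_i$ is $w_i$ times the effective resistance between the ends of $i$. It is also the probability that $i$ lies in a spanning tree drawn with probability proportional to the product of its weights. See \cite{lyons} for this fact and for the principles of Rayleigh and Thomson.

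\textbf{Bad-data Removal:} The \emph{greedy remover} starts with the set $A$ of received meters. While $J(A)>0$, it deletes a meter with the largest $\nu_i$. We call the successive sets $A$ its \emph{stages}. It never deletes a critical meter, so all stages are observable. The final estimate is correct exactly when no injected meter survives.

For comparison, the ideal remover corrects $k$ injections and $j$ jammed meters in a $\lambda$-edge-connected graph whenever $2k+j<\lambda$.

\textbf{Adversarial Tools:} We use the adversary of \cite{source}. Meters in a secure set $S$ cannot be injected, although the remover may delete them. Injection costs $p_I$ per meter. Jamming removes a meter and costs $p_J^S$ if it is secure and $p_J^{S^c}$ otherwise, where
\begin{equation}\label{eq:costs}
0\le p_J^{S^c}\le p_J^S\le p_I .
\end{equation}
Jamming must leave the system observable. A meter that is not injected is \emph{clean}.

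\begin{definition}
An attack \emph{succeeds} if the final estimate is wrong however the remover breaks ties. It \emph{fails} if the final estimate is correct however ties are broken.
\end{definition}

Scaling the injection does not change the deletions, so a successful attack can cause an arbitrarily large error. A `hidden' attack makes the received data agree with a wrong state. Let $p_{\rm hid}$ be the least cost of such an attack, which \cite{source} computes by minimum cuts. Every estimator that is correct on clean data is defeated at cost $p_{\rm hid}$.

\section{Data Attacks on the Greedy Remover}
\label{sec:attack}
\subsection{Attacks from a Cut}
The ideal remover gives each edge of a cut one vote. Under the greedy remover, a clean meter offers a vote of at most $\sqrt{w_i(1-\ell_i)}$. This is small when the other meters predict its reading poorly.

\begin{theorem}\label{thm:cut}
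Let a cut $C$ of $G$ contain a set $F$ of $k\ge2$ parallel insecure meters of equal weight $w$. Let $U$ be the set of unjammed meters in $C\setminus F$. If
\begin{equation}\label{eq:vote}
\sum_{i\in U}\sqrt{w_i(1-\ell_i)}<\sqrt{k(k-1)w},
\end{equation}
with leverages computed in $G$, then injecting the same non-zero value into all meters of $F$ succeeds.
\end{theorem}
\begin{proof}
Consider a stage $A\supseteq F$ with $J(A)>0$. The meters of $F$ have a common residual $r$, which is non-zero by (\ref{eq:basic}). Together they carry the current $I=kw|r|$. Each $e\in F$ has leverage at most $1/k$, so
\[
\nu_e\le I/\sqrt{k(k-1)w}.
\]
The current must return across $C$. Since leverages in $A$ are at least those in $G$,
\[
I\le\sum_{i\in U\cap A}w_i|r_i|\le\Big(\max_{i\in U\cap A}\nu_i\Big)\sum_{i\in U}\sqrt{w_i(1-\ell_i)} .
\]
By (\ref{eq:vote}), some clean meter has a strictly larger normalized residual than every meter of $F$. Hence $F$ survives to the end.
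\end{proof}

For given $F$ and no jamming, one minimum cut computation decides whether some cut satisfies (\ref{eq:vote}).

\subsection{Attacks with Two Insecure Meters}
Suppose that the surviving injected meters are $k$ parallel edges of weight one, each with error one. Let $R\in(0,\infty]$ be the effective resistance of the clean survivors between the ends of these edges. Then
\begin{equation}\label{eq:loop}
J=\min_y\Big\{k(1-y)^2+\frac{y^2}{R}\Big\}=\frac1{1/k+R}.
\end{equation}
The remover therefore deletes the meter that increases $1/k+R$ the most. We construct a system in which some clean deletion always increases $R$ substantially.

The \emph{corridor} with positive integer parameters $(p,g,q)$ is a path of $(p-1)q+1$ buses. Its first bus $s$ and every $q$th bus after it are \emph{stations}. Each of the $p$ stations has $g$ phase angle meters, and each line has $pg$ flow meters. All weights are one.

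The measurement graph is planar. It is $pg$-edge-connected, because a cut contains either all meters of some line or all angle meters. It has $pg$ edge-disjoint paths from $s$ to the reference, each with at most $pq$ edges. The attacked set $F$ consists of additional angle meters of weight one at $s$.

\begin{lemma}\label{lem:corridor}
Let $Y>g$ solve $Y(Y-g)=pg^2/q$. If a subgraph of the corridor has finite resistance $R$ between $s$ and the reference, then deleting a suitable angle meter increases $R$ by at least $1/(Y(Y-1))$.
\end{lemma}
\begin{proof}
The resistance of the lines between consecutive stations is at least $q/(pg)$, and
\[
Y=g+\Big(\frac q{pg}+\frac1Y\Big)^{-1}.
\]
By induction from the far end, the part of the subgraph from a station $v$ onward has conductance $Y_v\le Y$ between $v$ and the reference.

Let $v$ be the first station with a surviving angle meter. Then $R$ is the resistance of the lines from $s$ to $v$ plus $1/Y_v$. Deleting an angle meter at $v$ replaces $Y_v$ by $Y_v-1$. This increases $R$ by $1/(Y_v(Y_v-1))$, which is infinite if $Y_v=1$.
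\end{proof}

Call a remover \emph{$t$-greedy} if at each step it deletes the set of at most $t$ meters that lowers $J$ the most while preserving observability. The greedy remover is the case $t=1$.

\begin{theorem}\label{thm:two}
For all integers $\lambda\ge2$ and $t\ge1$, there is a planar $\lambda$-edge-connected system with at most $\lambda^2$ buses, unit weights and only $t+1$ insecure meters, in which an attack without jamming succeeds against the $t$-greedy remover. In particular, two insecure meters suffice against the greedy remover.
\end{theorem}
\begin{proof}
Take the corridor with $p=q=\lambda$ and $g=1$, so that $Y(Y-1)=1$. Make its meters secure. Let $|F|=t+1$ and inject the value one into $F$.

Suppose that $F$ is intact, $J>0$, and the remover deletes a set $T$ that meets $F$. Deleting $T\cap F$ raises the term $1/k$ in (\ref{eq:loop}) by less than one. If $R$ were finite after deleting $T\setminus F$, we could replace $T\cap F$ by the meter from Lemma~\ref{lem:corridor}, which raises $R$ by at least one. That meter lies on a cycle through $F$, so observability would be preserved. This contradicts the choice of $T$.

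Hence $T$ makes $R$ infinite. Then $J=0$ and the remover stops, with at least one meter of $F$ surviving. If no deleted set meets $F$, all of $F$ survives.
\end{proof}

Every cut through $F$ has at least $\lambda$ secure edges. Against the ideal remover, an adversary with these two meters must therefore jam at least $\lambda-2$ secure ones. Exempting secure meters from deletion does not close the gap in general: the same attack works when no meter is secure, while the ideal remover still forces $2k+j\ge\lambda$.

\section{Data Attacks on Cross-checked Measurements}
\label{sec:law}
\subsection{A Square-Root Law}
In the corridor, the attacked meters have many cross-checks, but most are long and hence inaccurate. We now quantify the trade-off between number and accuracy for an arbitrary matrix $H$.

A \emph{cross-check} of meter $e$ is an identity $h_e=\sum_{i\in X}\beta_ih_i$ with $e\notin X$. Its \emph{relative variance} is $w_e\sum_{i\in X}\beta_i^2/w_i$. In a graph with unit weights, a path of $D$ other edges between the ends of $e$ is a cross-check of relative variance $D$.

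\begin{definition}\label{def:support}
For real $\lambda>0$ and $D\ge1$, meter $e$ is \emph{$(\lambda,D)$-supported} if, for every set $T$ of meters with $e\in T$ and $|T|<\lambda$, and every $c\in\mathbb R^n$,
\begin{equation}\label{eq:support}
w_e(h_ec)^2\le\frac{D}{\lambda-|T|}\sum_{i\notin T}w_i(h_ic)^2 .
\end{equation}
\end{definition}

A meter with $\lambda$ disjoint cross-checks of relative variance at most $D$ is $(\lambda,D)$-supported. To see this, apply Cauchy--Schwarz to each of the at least $\lambda-|T|$ cross-checks that avoid $T$, and add. On a graph, (\ref{eq:support}) says that the resistance of $G-T$ between the ends of $e$ is at most $D/(w_e(\lambda-|T|))$.

\begin{theorem}\label{thm:law}
\leavevmode
\begin{enumerate}
\item Let $H$ and the weights be arbitrary. An attack that jams $j$ meters and injects into $k\ge1$ meters, each of them $(\lambda,D)$-supported, fails if
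\[
j+10k\sqrt D\le\lambda .
\]
\item For all integers $\lambda\ge2$ and $D\ge1$, there is a graph with unit weights and a successful attack without jamming on at most $4\lambda/\sqrt D+2$ meters, each of which has $\lambda$ disjoint cross-checks of relative variance at most $D$.
\end{enumerate}
\end{theorem}

Part 1 does not require the clean meters to be supported, and the remover may delete some of them. As in Zhang's analysis of orthogonal matching pursuit \cite{zhang}, we bound the number of wrong choices by the progress that each one makes.

\begin{proof}[Proof of part 1]
Scale the rows so that all weights are one, and assume $x=0$ without loss of generality. Let $F$ be the injected set. Put
\[
\kappa=1+\sqrt D/2,\qquad N=\lfloor4\kappa k\rfloor+1 .
\]
Follow the remover until it stops or has deleted $N$ clean meters. Only stages in this part of the run are considered.

\emph{Step 1: surviving errors keep $J$ large.} At stage $A$, let $T$ consist of all jammed, deleted and injected meters. Then
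\[
|T|\le j+k+N\le j+8k\sqrt D\le\lambda-2k\sqrt D .
\]
Let $c$ be the current estimate. Clean survivors have $r_i=-h_ic$, so (\ref{eq:support}) gives
\[
\sum_{e\in F\cap A}(h_ec)^2\le\frac{\sqrt D}2\sum_{i\in A\setminus F}r_i^2 .
\]
Since $a_e=r_e+h_ec$, the triangle and Cauchy--Schwarz inequalities yield
\begin{equation}\label{eq:energy}
\sum_{e\in F\cap A}a_e^2\le\kappa J(A).
\end{equation}

\emph{Step 2: each clean deletion raises $1/J$.} Suppose $J=J(A)>0$, and let $L=\sum_{e\in F\cap A}|a_e|$. By (\ref{eq:basic}), $L>0$ and some $e\in F\cap A$ has $\nu_e\ge|r_e|\ge J/L$. The next value $J'$ thus satisfies $J-J'\ge J^2/L^2$. If the deleted meter is clean, then $J'>0$ by (\ref{eq:energy}), and
\begin{equation}\label{eq:progress}
1/J'-1/J\ge1/L^2 .
\end{equation}

\emph{Step 3: counting clean deletions.} Number $F$ so that its survivors at every stage are $\{1,\dots,s\}$ for some $s$. Put
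\[
L_s=\sum_{e\le s}|a_e|,\qquad Q_s=\sum_{e\le s}a_e^2,\qquad X_s=\frac{L_s^2-L_{s-1}^2}{Q_s}.
\]
Let $t_s$ count the clean deletions made while exactly $s$ injected meters survive. There are none with $s=0$, as $J=0$ in that case. Apply (\ref{eq:energy}) at the last stage that contains meter $s$, and sum (\ref{eq:progress}) up to that stage. This gives
\[
\sum_{u\ge s}t_u/L_u^2\le\kappa/Q_s .
\]
Multiplying by $L_s^2-L_{s-1}^2$ and summing over $s$, we obtain $\sum_ut_u\le\kappa\sum_sX_s$.

Let $M_s=L_s^2/Q_s$ and $M_0=0$. Then $X_1+M_1=2$. For $s\ge2$, put $y=L_{s-1}|a_s|/Q_{s-1}$. Expanding gives
\[
X_s+M_s-M_{s-1}=\frac{Q_{s-1}(4y-y^2)+2a_s^2}{Q_s}\le4 .
\]
Hence $\sum_sX_s\le4k$, and at most $4\kappa k<N$ clean meters are deleted. The run therefore ends with $J=0$ among the stages considered. By (\ref{eq:energy}), no injected meter survives.
\end{proof}

\begin{proof}[Proof of part 2]
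Use a corridor with $|F|=k=\lfloor Y\rfloor+1\ge2$, and inject the value one into $F$. Deleting a meter from the intact set $F$ raises $1/k+R$ by $1/(k(k-1))$. This is less than $1/(Y(Y-1))$, so by Lemma~\ref{lem:corridor} the attack succeeds. Note that $Y\le g+g\sqrt{p/q}$.

If $D\ge\lambda$, take $(p,g,q)=(\lambda,1,\lfloor D/\lambda\rfloor)$, which gives $Y\le1+\lambda\sqrt{2/D}$. If $D<\lambda$, take $(p,g,q)=(D,\lceil\lambda/D\rceil,1)$, which gives $Y\le4\lambda/\sqrt D$. In both cases $pg\ge\lambda$ and $pq\le D$, so the required cross-checks exist.
\end{proof}

\subsection{Effect of Noise}
\label{sec:noise}
Suppose that the readings also contain noise $\eta$ with $\sum_iw_i\eta_i^2\le\tau^2/9$, and that the remover stops once $J\le\tau^2$.

The attacks on the greedy remover persist. At every stage with a non-zero noiseless residual, their proofs give a strict gap between some clean meter and all injected meters. These finitely many gaps grow with the injected value, so for a large value the noise cannot close them. Once the noiseless residual vanishes, the remover stops.

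Part 1 of Theorem~\ref{thm:law} also has a noisy form. If $j+27k\sqrt D\le\lambda$, the injected errors that survive satisfy
\begin{equation}\label{eq:noise}
\sum_ew_ea_e^2\le\tfrac{16}9\big(1+\sqrt D/4\big)\tau^2 .
\end{equation}
To prove this, take $\kappa=1+\sqrt D/4$ and $N=\lfloor16\kappa k\rfloor+2$. Then $|T|\le\lambda-4k\sqrt D$ in Step~1. By the triangle inequality, (\ref{eq:energy}) holds with right side $\kappa(\sqrt J+\tau/3)^2$. While $J>\tau^2$, this is at most $\frac{16}9\kappa J$, and Step~2 finds a residual of size at least $2J/(3L)$. Step~3, applied to all deletions but the last, then bounds the clean ones by $16\kappa k$. So the remover stops before $N$ clean deletions, and (\ref{eq:noise}) follows.

\section{Algorithms for Reweighting the Estimator}
\label{sec:algo}
We now let the operator choose the weights. They are needed only to decide which meter to delete. Without noise, neither the test $J>0$ nor the final fit depends on them.

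\subsection{Balancing and Nesting Weights}
Call a loopless multigraph with at least two nodes \emph{$\rho$-dense} if every partition of its nodes into $u$ parts is crossed by at least $\rho(u-1)$ edges. The next lemma is a form of the known result on maximum-entropy spanning trees \cite{asadpour}. We include a short proof.

\begin{lemma}\label{lem:balance}
Let $K$ be $\rho$-dense with at most $m$ edges, where $\rho>0$, and let $0<\epsilon\le1$. Start with unit weights. While some edge has leverage above $(1+\epsilon)/\rho$, multiply its weight by $1-\epsilon/2$. This process stops within $4\rho m/\epsilon^2$ steps.
\end{lemma}
\begin{proof}
Let $W$ be the sum, over spanning trees, of the products of their weights. Put $\Phi=\ln W-\rho^{-1}\sum_e\ln w_e$. Initially $\Phi\le m$.

By the fractional form of the tree packing theorem \cite{nash,tutte}, some distribution on spanning trees uses each edge with probability at most $1/\rho$. As all $\ln w_e\le0$, some tree has log-weight at least $\rho^{-1}\sum_e\ln w_e$. Thus $\Phi\ge0$ throughout.

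A step on edge $e$ multiplies $W$ by $1-\epsilon\ell_e/2$. Since $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$, it changes $\Phi$ by at most
\[
-\frac{\epsilon(1+\epsilon)}{2\rho}+\frac1\rho\Big(\frac\epsilon2+\frac{\epsilon^2}4\Big)=-\frac{\epsilon^2}{4\rho}.\qedhere
\]
\end{proof}

We balance one subgraph at a time and make later subgraphs much lighter. Earlier edges then act almost as short circuits.

\begin{lemma}\label{lem:lift}
Let $Z$ and $E'$ be disjoint edge sets. Form $K$ from $E'$ by identifying some nodes that are joined by paths in $Z$. The resistance between two nodes in $Z\cup E'$ is at most the resistance between their images in $K$ plus $\sum_{i\in Z}1/w_i$.
\end{lemma}
\begin{proof}
The unit electrical flow in $K$ is a convex combination of paths that follow its direction. Complete each path by edges of $Z$ and erase any cycles. The resulting unit flow is no larger on $E'$, and is at most one on each edge of $Z$. Apply Thomson's principle.
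\end{proof}

\subsection{Weights Matched to the Security Index}
Our aim is to make every meter $(\lambda_e/32,1)$-supported at once. Let $d_e$ be the power of two with $d_e\le\lambda_e<2d_e$, and let $Z$ be the set of edges already weighted.

For a power of two $d$, call two nodes equivalent if no cut with fewer than $d/16$ edges of $Z$ separates them. Form $G_d$ by identifying equivalent nodes, keeping only the edges $e\notin Z$ with $d_e=d$, and dropping isolated nodes. Let $G_d$ have $n_d$ nodes and $m_d$ edges.

\begin{algorithm}
\caption{Weights Matched to the Security Index}
\textbf{Input:} Connected measurement graph $G$ with $m$ edges
\begin{algorithmic}[1]
\STATE $Z\gets\emptyset$
\WHILE{some edge is not in $Z$}
\STATE In some $G_d$, find a subgraph $K$ that is a single loop or is $(d/14)$-dense\label{step:find}
\STATE If $K$ is a loop, give it weight one. Otherwise apply Lemma~\ref{lem:balance} with $\epsilon=1/7$, so that all leverages in $K$ are at most $16/d$
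\STATE Halve all weights of $K$ until $w_e\sum_{i\in Z}1/w_i\le1/m^2$ for every $e\in K$
\STATE Add the edges of $K$ to $Z$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The following lemma is the reason that Step~\ref{step:find} is always possible.

\begin{lemma}\label{lem:dense}
If $Z$ is not the whole edge set, then some $G_d$ has a loop or satisfies $m_d>dn_d/14$.
\end{lemma}
\begin{proof}
Suppose not. Choose $d$ to maximize $n_d\sqrt d$. Then $n_d\ge2$.

We divide the nodes of $G$ into $n_d$ regions, each containing exactly one of the classes that form the nodes of $G_d$. Start with one region. While a region contains two such classes, split it along a cut that separates them and has fewer than $d/16$ edges of $Z$. Such a cut splits no class. At the end, at most $n_dd/16$ edges of $Z$ join different regions.

Give each edge of $Z$ the charge $1/d$, and each other edge $e$ the charge $1/\max(d,d_e)$. The boundary of a region is a cut of $G$, so its size is at least $d_e$ for every edge $e$ in it. It contains an edge of $G_d$, because $G_d$ has no loops or isolated nodes. Its size is therefore also at least $d$, and its total charge is at least one. Each edge lies on at most two boundaries, so
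\[
\frac{n_d}2\le\frac{n_d}{16}+\sum_{d'}\frac{m_{d'}}{\max(d,d')} .
\]
For $d'=2^ud$, our assumption and the choice of $d$ give
\[
\frac{m_{d'}}{\max(d,d')}\le\frac{n_d}{14}\cdot\frac{\sqrt{dd'}}{\max(d,d')}=\frac{n_d}{14}\,2^{-|u|/2}.
\]
As $\sum_{u\in\mathbb Z}2^{-|u|/2}<6$, we get $\frac12\le\frac1{16}+\frac6{14}$, which is false.
\end{proof}

\textbf{Working and Complexity:} The indices and classes are found by maximum flows. Suppose that $G_d$ is loopless and has more than $\rho(n_d-1)$ edges, where $\rho=d/14$. Cunningham's algorithm \cite{cunningham} either confirms that it is $\rho$-dense or returns a violating partition. In the latter case some part $X$ spans more than $\rho(|X|-1)$ edges. Then $|X|\ge2$, and we continue inside $X$. Thus Step~\ref{step:find} takes polynomial time. There are at most $m$ rounds, and each adds only polynomially many bits to the weights.

\begin{theorem}\label{thm:repair}
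For every connected measurement graph, Algorithm~1 runs in polynomial time and has the following properties.
\begin{enumerate}
\item Under its weights, every meter $e$ is $(\lambda_e/32,1)$-supported.
\item Under its weights, an attack with $k$ injections and $j$ jammed meters fails if $32j+320k\le\lambda_e$ for every injected meter $e$.
\item Suppose that it is run on the graph of received meters. Then, for every secure set and all costs satisfying (\ref{eq:costs}), every attack of cost less than $p_{\rm hid}/320$ fails.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Consider the round in which $e$ is weighted, with its sets $K$ and $Z$ and with $d=d_e$. Let $T\ni e$ satisfy $y=\lambda_e/32-|T|>0$. Since $\lambda_e\le2d-1$,
\[
d/16-|T|\ge y+1/32 .
\]
In particular, equivalent nodes are still joined by paths in $Z\setminus T$.

Suppose $K$ is not a loop. For any node potentials on $K$, each edge holds at most a fraction $16/d$ of the total energy $\sum_{i\in K}w_i(h_ic)^2$. The edges outside $T$ hold at least a fraction $1-16|T|/d$, and hence at least $d/16-|T|$ times the energy of $e$. So the resistance of $K-T$ between the ends of $e$ is at most $1/(w_e(y+1/32))$. If $K$ is a loop, this resistance is zero.

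By Lemma~\ref{lem:lift}, the resistance $R$ of $G-T$ between the ends of $e$ satisfies
\[
w_eR\le\frac1{y+1/32}+\frac1{m^2}\le\frac1y ,
\]
where the last step uses $y+1/32\le m/32$. This is (\ref{eq:support}).

\emph{Part 2.} Apply Theorem~\ref{thm:law} with $D=1$ and with $\lambda$ equal to the least value of $\lambda_e/32$ over injected meters.

\emph{Part 3.} Take an attack with $k$ injections that does not fail, and let $G'$ be the graph of received meters. By part 2 applied to $G'$, some injected meter $e$ lies in a cut of $G'$ with fewer than $320k$ edges. Take a smallest such cut. Both of its sides are connected.

Keep the original jamming, jam the other edges of this cut, and inject into $e$ alone. The graph stays connected and $e$ is a bridge, so this attack is `hidden'. By (\ref{eq:costs}), it costs at most the original jamming cost plus $320kp_I$. Hence $p_{\rm hid}$ is at most $320$ times the cost of the original attack.
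\end{proof}

Thus the reweighted greedy remover is within a constant factor of every estimator that is correct on clean data. It needs no knowledge of the secure set or of the adversary's costs.

\subsection{Weights for Well-Connected Regions}
A much better constant is available when a region is highly connected through its own meters. The maximal $\lambda$-edge-connected subgraphs of $G$ with at least two nodes are induced subgraphs. Taken over all $\lambda\ge1$, any two are nested or disjoint. They are the strong components of Bencz\'ur and Karger \cite{bk}, and can be found by repeated minimum cuts. We combine them with the coherence argument of \cite{tropp,herzet}.

\begin{theorem}\label{thm:local}
For every connected measurement graph, one can compute in polynomial time weights, equal on parallel meters, with the following property. Let $K$ be a maximal $\lambda$-edge-connected subgraph. Suppose that an attack injects into at most $k$ meters of $K$ and jams $j$ meters of $K$, where
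\[
k\ge1,\qquad 2k+j\le\lambda/2 .
\]
Whatever the attack does outside $K$ (subject to observability), the greedy remover deletes from $K$ exactly the injected meters. All angle differences in $K$ are estimated correctly.
\end{theorem}
\begin{proof}
\emph{The weights.} Put $\gamma=1/(8m)$ and $\delta=(4m)^{-10}$. Process the strong components from the inside out. For a component $K$ of edge connectivity $\lambda_K$, contract the maximal components properly contained in it. A partition of the resulting graph into $u\ge2$ parts is crossed by at least $u\lambda_K/2$ edges. This graph is therefore $\frac{\lambda_K}2(1+\frac1m)$-dense.

Lemma~\ref{lem:balance} with $\epsilon=1/(2m+1)$ gives it leverages at most $1/(\lambda_K/2+2\gamma)$. Averaging the weights of parallel edges preserves this bound. Scale the new weights so that $w_e\sum_{i\in Z}1/w_i\le\delta$, where $Z$ is the set of edges weighted earlier.

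By Lemma~\ref{lem:lift}, undoing the contractions raises these leverages by at most $\delta$. Inner components have larger connectivity. By induction, all leverages computed within $K$ are thus at most $1/(\lambda_K/2+\gamma)$. Every edge leaving $K$ is weighted later, so its weight is at most $\delta$ times that of any edge in $K$.

\emph{Leverage during the run.} Multiply the rows and readings by $\sqrt{w_i}$. Leverages are then the diagonal entries of the orthogonal projector $P$ onto the column space, and $P_{iu}^2\le P_{ii}P_{uu}$. Deleting row $u$ replaces $P_{ii}$ by $P_{ii}+P_{iu}^2/(1-P_{uu})$. A common bound $\theta<1$ on the leverages thus becomes $\theta/(1-\theta)$. In other words, its reciprocal drops by one.

Consider a stage at which no clean meter of $K$ has been deleted and $k'$ injected meters of $K$ survive. At most $j+k-k'$ edges of $K$ are missing. The survivors in $K$ therefore have leverage at most
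\[
\theta=1/(k+k'+\gamma),
\]
both within $K$ and in the whole surviving system. Let $P$ now be the projector of that whole system. Suppose, for a contradiction, that a clean meter of $K$ has the largest normalized residual $\nu>0$.

\emph{Influence of outside errors.} Let $\alpha$ be the vector of scaled surviving errors in $K$, and let $\mu=\|\alpha\|_\infty$. The scaled residual is $(I-P)\alpha+\xi$, where $\xi$ is produced by the outside errors alone. On edges leaving $K$, we have $|\xi_i|\le\nu+\|\alpha\|_2\le\nu+m\mu$.

Inside $K$, the currents $\sqrt{w_i}\,\xi_i$ form an electrical flow fed through the edges leaving $K$. Such a flow is acyclic, so no edge carries more than the total supply. For every survivor $i$ in $K$, it follows that
\[
|\xi_i|\le E:=m\sqrt\delta\,(\nu+m\mu).
\]

\emph{Comparison of residuals.} For the clean meter attaining $\nu$,
\begin{equation}\label{eq:clean}
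\nu\sqrt{1-\theta}\le k'\theta\mu+E .
\end{equation}
If $k'\ge1$, take $e$ with $|\alpha_e|=\mu$. Then
\[
\nu\ge\nu_e\ge\mu\sqrt{1-\ell_e}-\frac{(k'-1)\theta\mu+E}{\sqrt{1-\ell_e}} .
\]
The right side decreases in $\ell_e$, and $\ell_e\le\theta$. Hence
\begin{equation}\label{eq:bad}
\nu\sqrt{1-\theta}\ge(1-k'\theta)\mu-E .
\end{equation}
This also holds for $k'=0$, where $\mu=0$.

We have $1-2k'\theta\ge\gamma/m$ and $\sqrt{1-\theta}\ge\gamma$. So (\ref{eq:clean}) and (\ref{eq:bad}) give $\mu\le2mE/\gamma$, and then $\nu\le3mE/\gamma^2$. Consequently
\[
\nu+m\mu\le5m^2E/\gamma^2=\tfrac{320}{1024}(\nu+m\mu),
\]
a contradiction.

No clean meter of $K$ is ever deleted. The clean survivors connect $K$, since $k+j<\lambda$. When $J=0$, they force the correct angle differences in $K$, so no injected meter of $K$ remains.
\end{proof}

Taking $K=G$ shows that the greedy remover can be made to correct $\lfloor\lambda/4\rfloor$ injections in every $\lambda$-edge-connected system. The ideal remover corrects about twice as many. This factor cannot be avoided if duplicate meters are treated alike.

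\begin{theorem}\label{thm:tight}
For every even $\lambda\ge4$, there is a $\lambda$-edge-connected system of insecure meters with the following property. For every weighting that is equal on parallel meters, some attack with $\lfloor\lambda/4\rfloor+1$ injections and no jamming succeeds.
\end{theorem}
\begin{proof}
Put $b=\lambda/2$ and $q=5b^3$. Take a path from $u$ to $v$ made of $2b+1$ segments of $q$ links each. Every link consists of $b$ parallel meters. Let $y_1,\dots,y_{2b}$ be the junctions of the segments, in order from $u$. Add single meters, called chords, from $v$ to $y_1,\dots,y_b$ and from $u$ to $y_{b+1},\dots,y_{2b}$. Any node can serve as the reference. Each cut contains two links, or one link and at least $b$ chords. So the graph is $\lambda$-edge-connected.

Scale the weights so that the meters of a heaviest link have weight one. Inject the value one into $k=\lfloor b/2\rfloor+1$ of them. Every other route between the ends of this link passes through the remaining $q-1$ links of its segment. At every stage, these routes have total conductance $Y\le b/(q-1)<1$.

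Suppose that $t\ge1$ clean meters survive on the attacked link. Then $t\le b-k\le k-1$, and $R=1/(t+Y)$ in (\ref{eq:loop}). Deleting one of these clean meters raises $R$ by
\[
\frac1{(t+Y)(t+Y-1)}>\frac1{k(k-1)} .
\]
Hence no injected meter is deleted before all clean meters on that link are gone.

At that stage, consider the cut that splits the path at the attacked link. Its clean edges are at most $2b$ chords. If the rest of the graph has conductance $Y_i$ between the ends of chord $i$, then
\[
w_i(1-\ell_i)=\frac{w_iY_i}{w_i+Y_i}\le Y_i\le\frac{2b}q .
\]
The last bound holds because every other route from the chord's junction traverses one of two whole segments. The left side of (\ref{eq:vote}) is thus at most $2b\sqrt{2b/q}<\sqrt2\le\sqrt{k(k-1)}$. Theorem~\ref{thm:cut}, applied to the surviving graph, completes the proof.
\end{proof}

\section{An Example on the IEEE 14-bus System}
\label{sec:ieee}
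Theorem~\ref{thm:cut} can be checked by hand on the IEEE $14$-bus system \cite{testsystem}. Take bus $1$ as the reference and use inverse reactances as susceptances. Place flow meters of equal variance, scaled to one, at both ends of every line. Let only the two meters of line $4$--$5$ be insecure.

The cut around buses $\{1,2,5\}$ consists of the following lines.
\begin{center}
\begin{tabular}{c|cccc}
Line & $4$--$5$ & $2$--$3$ & $2$--$4$ & $5$--$6$\\ \hline
Reactance & .04211 & .19797 & .17632 & .25202\\
$\sqrt{w_i}$ & 23.75 & 5.05 & 5.67 & 3.97
\end{tabular}
\end{center}
Even without the factors $1-\ell_i$, the six secure meters contribute less than $29.4$ to the left side of (\ref{eq:vote}). The right side exceeds $33.5$. Two injections therefore cause an arbitrarily large error, at cost $2p_I$.

Buses $5$ and $4$ are also joined by the line-disjoint paths $5$--$2$--$4$, $5$--$1$--$2$--$3$--$4$ and $5$--$6$--$11$--$10$--$9$--$4$. Every cut through the insecure meters thus has at least six secure edges. To give the same two injections a majority, the `detectable' attack of \cite{source} must jam five secure meters, at total cost $2p_I+5p_J^S$.

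\section{Conclusion}
\label{sec:conclusion}
Cut sizes can overstate the security of the greedy bad-data remover by an unbounded factor. In the noiseless DC model, $\lambda$ cross-checks of relative variance $D$ are worth $\Theta(1+\lambda/\sqrt D)$ injections in the worst case. For flow and phase angle meters, changing the weights alone brings the cost of jamming-aided attacks within a constant factor of the cost of `hidden' attacks.

Several questions remain. The constant $320$ has not been optimized and is too large to be informative on small test systems. Theorem~\ref{thm:tight} does not cover weightings that distinguish duplicate meters. The constructed weights can span a very wide range, so the bound (\ref{eq:noise}), which is measured in those weights, does not imply good statistical accuracy. Finally, the reweighting results do not cover bus injection meters or the AC model.

\end{document}
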